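# Multi-objective Evolutionary Algorithms are Optimal: Maximizing Monotone Submodular Functions over Sequences without Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone submodular functions over sequences can be maximized within a factor $1-1/e$ by the greedy algorithm and by a simple multi-objective evolutionary algorithm, the GSEMO. These guarantees assume that an item may be used many times. In a ranking or a schedule each item is used once, and the objective is defined only on sequences of distinct items. This paper determines the best approximation ratios obtainable with polynomially many evaluations in that setting. The optimal ratio is $1/2$ for subsequence monotone submodular functions. It is $\Theta(1/\sqrt k)$ for prefix+suffix monotone and prefix submodular functions, where $k$ is the length budget, and $1-\sigma$ when the curvature is $\sigma<1$. The GSEMO attains all three, the first up to an arbitrarily small loss. Any algorithm that does better needs $2^{\Omega(k)}$ evaluations in the first case and $2^{\Omega(\sqrt k)}$ in the other two. We also show that each of the fifteen combinations of the standard notions of monotonicity and submodularity has an optimal ratio of order $1$, $k^{-1/2}$ or $k^{-1+o(1)}$.

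## 1 Introduction

Evolutionary algorithms (EAs) learn about a problem only by evaluating candidate solutions. Their theory therefore asks two questions about a class of objectives. How good a solution can an EA guarantee? Could any other method do better with a comparable number of evaluations?

For monotone submodular set functions under a size constraint, both answers are known. The greedy algorithm achieves the ratio $1-1/e$ [12], as does the multi-objective EA called GSEMO [9, 10]. No algorithm with polynomially many evaluations does better [11].

When the order of the items matters, the problem becomes

$$\arg\max\nolimits_{s\in\mathcal S} f(s)\quad\text{s.t.}\quad |s|\le k, \tag{1}$$

where $\mathcal S$ is a space of sequences. Alaei et al. [1] obtained the ratio $1-1/e$ for *subsequence monotone submodular* functions. Streeter and Golovin [15] obtained it for the larger class of *prefix+suffix monotone and prefix submodular* functions. Zhang et al. [18] proved the ratio $(1-e^{-\sigma})/\sigma$ for *prefix monotone submodular* functions of curvature $\sigma$. Bernardini et al. [2] studied *weakly monotone and strongly submodular* functions. Qian et al. [13] arranged these notions in one hierarchy and proved that the GSEMO matches each of these guarantees. They asked whether the guarantees are tight.

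All of these proofs merge the current sequence with an optimal one, and the merged sequence generally contains some items twice. Many objectives give such a sequence no meaning, because a job cannot be scheduled twice and a candidate cannot hold two ranks. Two obvious repairs remove the ordering problem altogether. If concatenation drops duplicates, suffix monotonicity forces all orderings of a set to have the same value. If any two admissible sequences must have a common repetition-free supersequence, the order is fixed in advance.

We therefore study Eq. (1) when $f$ is defined, and satisfies its axioms, only on sequences of distinct items. The GSEMO of [13] already has a mutation operator for this space. It is analyzed there only for DAG-based objectives, which need not be prefix submodular and which we do not consider. Our results are as follows.

1. For prefix+suffix monotone and prefix submodular functions, the GSEMO achieves $1/(4\lceil\sqrt k\rceil)$ (**Theorem 1**). Every algorithm with at most $2^{\sqrt k/2}$ evaluations has ratio $O(1/\sqrt k)$ (**Theorem 2**). Thus no constant guarantee survives for this class.
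2. For prefix monotone submodular functions of curvature $\sigma<1$, the optimal ratio is $1-\sigma$. With no bound on the curvature it is $\Theta(1/k)$. The GSEMO attains both (**Theorems 1 and 2**).
3. For subsequence monotone submodular functions, the GSEMO achieves $1/2-\epsilon$ (**Theorem 3**), while $1/2+\epsilon$ requires $2^{\Omega(k)}$ evaluations (**Theorem 4**).
4. For every other class in the hierarchy, we determine the optimal ratio up to a constant or logarithmic factor (**Theorem 5** and Table 1).

The lower bounds are unconditional. They allow randomization, unlimited computation and evaluation of infeasible sequences.

The closest earlier lower bound is due to Caragiannis and Rathi [5]. In our terminology, they study prefix monotone and subsequence submodular functions of distinct items, with $k$ equal to the number of items, and prove that the optimal ratio is $\Theta(\log k/(k\log\log k))$. Their instances can lose almost all their value when one item is prepended. Our main difficulty is to hide a good order when prepending, or even inserting, can never hurt. Udwani [16] proves a barrier of $1/2$ in a different model, that of set functions with diminishing returns along one fixed order. Zhang et al. [18] can forbid repetition through a string-matroid constraint, but still require the axioms on all sequences. Remark 1 shows that this is an easier problem.

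Section 2 defines the problem classes, and Section 3 recalls the GSEMO. Sections 4 to 6 contain the analyses, and Section 7 concludes.

## 2 Maximizing Monotone Submodular Functions over Sequences without Repetition

Let $V$ be a set of $n\ge k$ items, and let $\mathcal S$ be the set of all sequences of distinct items. We consider $f:\mathcal S\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Concatenation is written $\oplus$, and every condition below is imposed only when all sequences in it belong to $\mathcal S$.

The marginal gain of $v\notin s$ is $f(v\mid s)=f(s\oplus v)-f(s)$. For $v\in s$, the parts of $s$ before and after $v$ are $s_{<v}$ and $s_{>v}$. We write $o$ for an optimal sequence and $\mathrm{OPT}=f(o)$, which we assume positive. The sequence $o\setminus s$ is $o$ with the items of $s$ deleted. Finally, $x_+=\max\{x,0\}$, and $\operatorname{clip}_I(x)$ is the point of the interval $I$ nearest to $x$.

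### 2.1 Monotonicity

**Definition 1.** The function $f$ is *subsequence*, *prefix* or *suffix monotone* if $f(s)\le f(s')$ whenever $s$ is a subsequence, prefix or suffix of $s'$, respectively. It is *weakly monotone* if any two disjoint sequences $s,s'$ have an interleaving of value at least $f(s)$.

Subsequence monotonicity implies prefix and suffix monotonicity, and each of these implies weak monotonicity.

### 2.2 Submodularity

**Definition 2.** The function $f$ is *subsequence* or *prefix submodular* if $f(v\mid s)\ge f(v\mid s')$ whenever $s$ is a subsequence or prefix of $s'$, respectively. It is *strongly submodular* if

$$f(s\oplus v\oplus b)-f(s\oplus b)\ge f(s'\oplus v\oplus b)-f(s'\oplus b)$$

whenever $s$ is a subsequence of $s'$.

Strong submodularity implies subsequence submodularity, which implies prefix submodularity. Taking $s'$ one item longer than $s$ shows that $f$ is strongly submodular exactly when it is a submodular set function on the subsequences of each fixed sequence.

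Expanding $f$ into marginal gains gives two inequalities. Prefix submodularity implies

$$f(s\oplus b)\le f(s)+\sum_{v\in b}f(v\mid s), \tag{2}$$

and subsequence submodularity implies

$$f(a\oplus v\oplus b)-f(a\oplus b)\le f(v\mid a). \tag{3}$$

**Definition 3** (Total backward curvature [18]). The function $f$ has *curvature at most $\sigma$* if $f(v\oplus s)-f(s)\ge(1-\sigma)f(v)$ for all $s$ and all $v\notin s$.

Curvature at most $1$ is the same as suffix monotonicity.

### 2.3 Problem Classes

A problem class consists of the instances of Eq. (1) with a given kind of monotonicity and submodularity. As in [13], "prefix monotone submodular" means prefix monotone and prefix submodular, and similarly for "subsequence". The *ratio* of an algorithm on a class is the worst-case value of $\mathbb E[f(\text{output})]/\mathrm{OPT}$.

A *null item* is one that $f$ ignores. Adding null items preserves all the properties above. So a lower bound proved with $n_0\le k$ items holds for budget $k$ and every $n\ge k$. All our lower bounds use the following standard argument.

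**Lemma 1.** *Let $f$ be a random function whose optimum is always at least $W$, and let $f_0\le U$ be a fixed function. Suppose that $\Pr[f(s)\ne f_0(s)]\le p$ for each $s$. Then an algorithm with $Q$ evaluations has ratio at most $U/W+(Q+1)p$ on some realization of $f$.*

*Proof.* Fix the algorithm's random bits and run it on $f_0$. With probability at least $1-(Q+1)p$, the two functions agree on all its queries and on its output. In that case it returns the same output on $f$, with value at most $U$. Averaging proves the claim. ∎

## 3 Multi-objective Evolutionary Algorithms

We use the GSEMO of [13] without change. It maximizes $f(s)$ and minimizes $|s|$ simultaneously, and rejects sequences of length at least $2k$. Its population starts as $\{\emptyset\}$, and each iteration does the following.

1. Choose a member of the population uniformly at random.
2. Draw $r$ from the Poisson distribution with mean $1$, and apply $r$ operations to a copy of that member. Each operation is, with equal probability, the deletion of a uniform item or the insertion of a uniform unused item at a uniform position.
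3. Add the offspring unless some member is at least as good in both objectives and better in one. If it is added, remove the old members that are no better than it in either objective.

The output is the best member of length at most $k$. We write $\mathbb E[T]$ for the expected number of iterations needed to reach a stated guarantee.

The population has at most $2k$ members. Once a feasible sequence has been generated, the population always contains a sequence that is no longer and has no smaller value.

In one iteration, a prescribed insertion into a prescribed member of length less than $k$ occurs with probability at least

$$\frac1{2k}\cdot\frac1e\cdot\frac12\cdot\frac1{nk}=\frac1{4ek^2n}. \tag{4}$$

A prescribed deletion followed by a prescribed insertion, applied to a prescribed feasible member, occurs with probability at least

$$\frac1{2k}\cdot\frac1{2e}\cdot\frac14\cdot\frac1k\cdot\frac1{nk}=\frac1{16ek^3n}. \tag{5}$$

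## 4 Theoretical Analysis on Maximizing Prefix Monotone Submodular Functions

Theorem 1 gives three guarantees for the GSEMO, and Theorem 2 shows that each is optimal.

### 4.1 Approximation Guarantee

The usual proof places the current sequence $s$ in front of $o$, which is impossible when they share an item. Lemma 2 first turns $o$ into a sequence disjoint from $s$. It removes blocks from the back of $o$ and reuses some of the removed items at the front.

**Lemma 2.** *Let $f$ be suffix monotone and prefix submodular, and let $t=\lceil\sqrt k\rceil$. For every $s\in\mathcal S$,*

$$\mathrm{OPT}\le(t+1)f(s)+\sum_{v\in o\cap s}f(v)+2\sum_{v\in o\setminus s}f(v\mid s)_+ .$$

*Proof.* Put $\Gamma=\sum_{v\in o\setminus s}f(v\mid s)_+$. By suffix monotonicity and Eq. (2), every sequence $b$ of items from $o\setminus s$ satisfies

$$f(b)\le f(s\oplus b)\le f(s)+\sum_{v\in b}f(v\mid s). \tag{6}$$

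Pad $o$ with empty slots to length $t^2$, and cut it into consecutive blocks $B_1,\dots,B_t$ of $t$ slots. Independently for each block, choose a uniform bijection from its slots to $\{1,\dots,t\}$. Let $z^i$ list the items of $o\setminus s$ that receive label $i$, in decreasing order of their blocks. Let $z^i_{>j}$ be its prefix coming from the blocks after $B_j$. The sequences $z^1,\dots,z^t$ are disjoint and identically distributed.

Start from $o$. For $j=t,t-1,\dots,1$, prepend $z^j_{>j}$ and then delete the suffix $B_j$. The prepended items have already been deleted and have not been reused, so the sequence stays in $\mathcal S$. Prepending loses nothing. By prefix submodularity, the deletion loses at most $\sum_{v\in B_j}f(v\mid z^j_{>j})$.

The final sequence uses only items of $o\setminus s$, so its value is at most $f(s)+\Gamma$ by Eq. (6). Bounding the loss of each $v\in o\cap s$ by $f(v)$, we obtain

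$$\mathrm{OPT}\le f(s)+\Gamma+\sum_{v\in o\cap s}f(v)+\sum_{j=1}^t\sum_{v\in B_j\setminus s}f(v\mid z^j_{>j}).$$

The slot of $B_j$ with label $1$ is uniform and independent of $z^1_{>j}$. Hence the expectation of the $j$-th inner sum is $t\,\mathbb E[f(z^1_{>j-1})-f(z^1_{>j})]$, and these terms add up to $t\,\mathbb E[f(z^1)]$. Each item of $o\setminus s$ lies in $z^1$ with probability $1/t$, so Eq. (6) gives $t\,\mathbb E[f(z^1)]\le tf(s)+\Gamma$. ∎

**Theorem 1.** *Let $f$ be prefix submodular. The GSEMO with $\mathbb E[T]\le4ek^3n$ finds a feasible sequence of value at least*

- *(a) $\mathrm{OPT}/k$;*
- *(b) $\mathrm{OPT}/(4\lceil\sqrt k\rceil)$, if $f$ is suffix monotone;*
- *(c) $(1-\sigma)\mathrm{OPT}$, if $f$ has curvature at most $\sigma<1$.*

*Proof.* Let $w_1\ge w_2\ge\cdots$ be the values of the single items. Eq. (2) gives $\mathrm{OPT}\le w_1+\dots+w_k$. By Eq. (4), it suffices to show that at most $k$ prescribed insertions are needed in each case.

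(a) Insert the best item into $\emptyset$, which never leaves the population.

(b) Let $t=\lceil\sqrt k\rceil\le k$. If $w_1\ge\mathrm{OPT}/(4t)$, the insertion in (a) suffices, so assume otherwise. Let $J$ be the largest $j\le t$ for which some member $s$ has $|s|\le j$ and $f(s)\ge j\cdot\mathrm{OPT}/(4t^2)$. This quantity never decreases.

If $J<t$, such a member has $|s|\le t-1$ and $f(s)<\mathrm{OPT}/(4t)$. The first two terms in Lemma 2 then sum to at most $\mathrm{OPT}/2$. So some $v\notin s$ has $f(v\mid s)\ge\mathrm{OPT}/(4k)\ge\mathrm{OPT}/(4t^2)$, and appending it increases $J$.

(c) Let $J$ be the largest $j\le k$ for which some member $s$ has $|s|\le j$ and $f(s)\ge(1-\sigma)(w_1+\dots+w_j)$. If $J<k$, this member misses one of the $J+1$ best items. Prepending that item increases $J$. ∎

### 4.2 Optimality

In the hard instance, almost all the value comes from a long run through hidden blocks. The run pays only after two large hidden sets have been listed in the right order. Those sets are then used up, so a random-looking prefix can no longer be prepended.

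Prefix submodularity requires the items of the run to have large marginal gains from the start. To keep other sequences from collecting these gains, a block loses its value once it is touched. A touch near the front has only a small effect, which will preserve suffix monotonicity.

Fix integers $q\ge3$ and $t\ge18q(q+2)$, and put

$$L=qt,\qquad C=6(q+2)L\le t^2/3,\qquad \lambda=3L/t^2 .$$

There are $n_0=(q+2)t^2$ items. They are partitioned into two sets $X,Y$ of size $t^2$ and blocks $B_1,\dots,B_L$ of size $t$.

**The base function.** Let $c_X(s)$ and $c_Y(s)$ count the items of $X$ and $Y$ in $s$. Number the block items of $s$ by $1,2,\dots$ from left to right, skipping $X\cup Y$. Let $\ell_j(s)$ be the number given to the last item from $B_j$, or $0$ if there is none, and put $\alpha_j(s)=(1-\ell_j(s)/L)_+$. Define $F$ by $F(\emptyset)=0$ and

$$F(v\mid s)=\begin{cases}\alpha_j(s), & v\in B_j,\\ \mathbb 1[c_X(s)<3L], & v\in X,\\ (1-c_X(s)/t^2)\,\mathbb 1[c_Y(s)<3L], & v\in Y.\end{cases}$$

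Set

$$h(s)=\min\{|s|,\;C-5L+F(s),\;C\}.$$

**The bonus.** Call $s$ *open* if it contains all of $X\cup Y$ and every item of $X$ precedes every item of $Y$. Write an open sequence as $s=s'\oplus s''$, where $s'$ ends with the last item of $Y$. Let $\tau\le Lt$ be the number of block items in $s'$.

The *run* of $s$ is the longest prefix of $s''$ that lists all of $B_1$, then all of $B_2$, and so on. It may end inside a block, and the order within each block is arbitrary. Let $r_j$ be the number of items of $B_j$ in the run, and define

$$\beta_j=\operatorname{clip}_{[0,1]}\!\Big(j-2t+\frac\tau L\Big),\qquad \rho_j=\big(\beta_j+\alpha_j(s')-1\big)_+,\qquad G(s)=\sum_j(r_j-1)_+\,\rho_j .$$

If $s$ is not open, put $G(s)=0$. The objective is

$$f(s)=\lambda|s|+h(s)+G(s). \tag{7}$$

**Lemma 3.** *The function in Eq. (7) is prefix monotone, suffix monotone and prefix submodular.*

*Proof.* We first describe $h$ on open sequences. A block item contributes to $F$ only if it is the first from its block, or if the preceding item from its block has a number below $L$. There are at most $L$ items of the first kind and $L-1$ of the second. In an open sequence, $X$ contributes $3L$ and $Y$ contributes nothing. Thus $F(s)\le5L$, and since $|s|\ge C$,

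$$h(s)=C-5L+F(s)\quad\text{for open }s. \tag{8}$$

*Prefix monotonicity and submodularity.* The marginal gains of $F$ lie in $[0,1]$ and do not increase when items are appended. The same holds for $\Psi=\min\{C-5L+F,\,C\}$, because $\Psi(v\mid s)=\min\{F(v\mid s),(5L-F(s))_+\}$. Moreover,

$$h(v\mid s)=\min\{1,\ \Psi(v\mid s)+(\Psi(s)-|s|)_+\},$$

and $\Psi(s)-|s|$ does not increase when items are appended. So $h$ is prefix monotone and prefix submodular.

The gain $G(v\mid s)$ equals $\rho_j$ if $v\in B_j$, the sequence $s$ is open, and its run is all of $s''$ and ends in a nonempty part of $B_j$. Otherwise it is $0$. Hence $f$ is prefix monotone.

Suppose that $G(v\mid s\oplus u)>G(v\mid s)$. Then $s$ is open, $u$ and $v$ lie in a block $B_j$ with $\rho_j>0$, and $u$ is the first item of $B_j$ in $s''\oplus u$. Now $\rho_j>0$ implies $j>t$, so at least $t^2\ge L$ block items precede $u$. By Eq. (8),

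$$h(v\mid s)=\alpha_j(s')\ge\rho_j,\qquad h(v\mid s\oplus u)=0 .$$

The drop in the gain of $h$ covers the rise in the gain of $G$. Therefore $f$ is prefix submodular.

*Suffix monotonicity.* Prepend an unused item $u$ to $s$, and consider $F$ first.

- If $u$ is a block item, it earns $1$. The at most $L-1$ items of the second kind each lose $1/L$, as does the item, if any, that used to be first in the block of $u$. So $F$ does not decrease.
- If $u\in Y$, it earns $1$, and at most one other item loses its contribution. Again $F$ does not decrease.
- If $u\in X$, the contribution of $X$ does not decrease, and that of $Y$ decreases by at most $3L/t^2=\lambda$.

Thus $\lambda|s|+h(s)$ does not decrease.

It remains to consider $G$, and we may assume that $s$ is open with a nonempty run. Then $u$ is a block item, the run is unchanged, and $\tau$ increases by one. Let $B_j$ be the last block met by the run. For $i<j$, all of $B_i$ lies in the run, so $\rho_i=\beta_i$ both before and after. The number $\alpha_j(s')$ decreases by at most $1/L$.

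Let $i^*\in[t,2t]$ be the integer with $0\le i^*-2t+\tau/L<1$ for the old value of $\tau$. This expression is a multiple of $1/L$, so $\beta_{i^*}$ increases by exactly $1/L$. No $\beta_i$ decreases. There are three cases.

- If $j<i^*$, then $G(s)=0$.
- If $j=i^*$, then $\rho_j$ does not decrease.
- If $j>i^*$, then block $B_{i^*}$ gains $(t-1)/L$ and block $B_j$ loses at most that amount.

In every case $G(u\oplus s)\ge G(s)$. ∎

**Theorem 2.** *The following hold for all sufficiently large $k$ and every $n\ge k$.*

- *(a) For each fixed positive integer $c$, every algorithm with at most $k^c$ evaluations has ratio at most $(c+3)/k$ on prefix monotone submodular functions.*
- *(b) Every algorithm with at most $2^{\sqrt k/2}$ evaluations has ratio $O(1/\sqrt k)$ on prefix+suffix monotone and prefix submodular functions.*
- *(c) For fixed $\sigma\in[0,1)$ and $\epsilon>0$, the ratio $1-\sigma+\epsilon$ on prefix monotone submodular functions of curvature at most $\sigma$ requires $2^{\Omega(\sqrt k)}$ evaluations.*

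*Proof.* (a) This is a simple variant of the construction in [5]. Among $k$ items, choose a uniform sequence of length $c+2$. Let $f(s)=|s|$ if $s$ starts with it, and $f(s)=\min\{|s|,c+2\}$ otherwise. This function is prefix monotone and prefix submodular. Apply Lemma 1 with $W=k$, $U=c+2$ and $p=O(k^{-c-2})$.

(b) Use Eq. (7) with a uniformly random partition. Listing $X,Y,B_1,\dots,B_L$ in this order gives $\tau=0$ and $\rho_j=1$ for $j>2t$. Hence

$$\mathrm{OPT}\ge(q-2)t(t-1). \tag{9}$$

Fix $s$, and extend it in a fixed way to an ordering $\bar s$ of all $n_0$ items. The first $C$ items of $\bar s$ contain $6L$ items of $X$ and $6L$ items of $Y$ in expectation. By Hoeffding's inequality for sampling without replacement, they contain at least $3L$ of each, except with probability $2e^{-18L^2/C}\le2e^{-t}$.

In that event $s$ is not open, because an item of $Y$ occurs before $X$ is exhausted. The first $C$ items have $F$-value at least $3L+3L(1-C/t^2)\ge5L$. The gains of $F$ lie in $[0,1]$, so every prefix $a$ of $\bar s$ satisfies $C-5L+F(a)\ge\min\{|a|,C\}$. Consequently $f(s)=f_0(s)$, where

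$$f_0(s)=\lambda|s|+\min\{|s|,C\}\le9q(q+2)t. \tag{10}$$

Take $q=3$ and $t=\lfloor\sqrt{k/5}\rfloor$. Lemma 1 bounds the ratio by $135/(t-1)+2(Q+1)e^{-t}=O(1/\sqrt k)$.

(c) Every single item has value $1+\lambda$ in Eq. (7). Therefore

$$f_\sigma(s)=(1-\sigma)|s|+\frac{\sigma f(s)}{1+\lambda}$$

is prefix monotone and prefix submodular, and has curvature at most $\sigma$. Fix $q$ and take $t=\lfloor\sqrt{k/(q+2)}\rfloor$. The ordering used for Eq. (9) has $f_\sigma$-value at least $(\frac{q-2}{q+2}-o(1))n_0$. By Eq. (10), Lemma 1 applies with $U=(1-\sigma+o(1))n_0$ and $p=2e^{-t}$. Choosing $q$ large in terms of $\epsilon$ completes the proof. ∎

## 5 Theoretical Analysis on Maximizing Subsequence Monotone Submodular Functions

We now prove that the optimal ratio for the class of Alaei et al. is exactly $1/2$.

### 5.1 Approximation Guarantee

Lemma 4 bounds the loss caused by placing optimal items in the wrong order. With it, the classical exchange argument for local search [12] applies.

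**Lemma 4.** *If $f$ is subsequence monotone submodular, then every $s\in\mathcal S$ satisfies*

$$\mathrm{OPT}\le f(s)+\sum_{v\in o\cap s}f(v\mid s_{<v})+\sum_{v\in o\setminus s}f(v\mid s).$$

*Proof.* Transform $o$ into $s\oplus(o\setminus s)$ by treating the items of $s$ from first to last. When $v$ is treated, the current sequence is $s_{<v}\oplus(o\setminus s_{<v})$. Delete $v$ if it is present, and insert it directly after $s_{<v}$. By Eq. (3) and submodularity, the deletion loses at most $f(v\mid s_{<v})$. The insertion loses nothing. Finally, apply Eq. (2). ∎

**Theorem 3.** *For subsequence monotone submodular functions and $\epsilon\in(0,1/2)$, the GSEMO with $\mathbb E[T]=O(k^4n\log(1/\epsilon))$ finds a feasible sequence of value at least $(1/2-\epsilon)\mathrm{OPT}$.*

*Proof.* By monotonicity we may assume $|o|=k$. Let $s$ be the best feasible member, and suppose $f(s)<\mathrm{OPT}/2$. Lemma 4 gives

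$$\mathrm{OPT}-2f(s)\le\sum_{v\in o\setminus s}f(v\mid s)-\sum_{u\in s\setminus o}f(u\mid s_{<u}).$$

Match each $u\in s\setminus o$ to a different $v\in o\setminus s$. By Eq. (3) and submodularity, deleting $u$ and appending $v$ gains at least $f(v\mid s)-f(u\mid s_{<u})$. An unmatched $v$ exists only if $|s|<k$, and then appending it is feasible and gains $f(v\mid s)$.

One of these at most $k$ moves gains at least $(\mathrm{OPT}-2f(s))/k$. It removes at least a $2/k$ fraction of the deficit $\mathrm{OPT}/2-f(s)$, which never increases. So $O(k\log(1/\epsilon))$ such moves suffice. By Eqs. (4) and (5), each takes $O(k^3n)$ iterations in expectation. ∎

### 5.2 Optimality

In the hard instance every item has a hidden type. Its gain falls linearly with the number of earlier items of its type, except that items occurring in a tight cluster are hardly counted. Listing the types one after another is then worth twice as much as a random order.

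The threat to monotonicity is that one inserted item loosens the clusters of many types at once. We measure clustering with harmonic weights, which makes this total effect small.

Fix $\delta\in(0,1/10]$. Choose an integer $w$ with $H=\sum_{j=1}^w1/j\ge2/\delta$, and put

$$m=\lceil8w/\delta\rceil,\qquad \eta=\frac{\delta^2}{4m}.$$

There are $m$ types with $N$ items each, so $n_0=mN$. The number $N$ is sufficiently large in terms of $\delta$.

Let $c_y(s)$ be the number of items of type $y$ in $s$, and let $p_1<p_2<\cdots$ be their positions. Define the *clustering* $d_y$ and the *effective count* $\kappa_y$ by

$$d_y(s)=\frac1H\sum_{i<i'}\frac{\big(1-(p_{i'}-p_i)/w\big)_+}{i'-i},\qquad \kappa_y(s)=c_y(s)-d_y(s).$$

We will also need a second formula for $\kappa_y$. Let $I$ range over all intervals of $w$ consecutive integers, and let $c_y(I)$ count the positions $p_i$ in $I$. Then

$$\kappa_y(s)=\frac1{wH}\sum_{j=1}^w\frac1j\sum_I\min\{c_y(I),j\}. \tag{11}$$

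Indeed, the inner sum counts the pairs $(I,i)$ such that $p_i$ is among the first $j$ positions of type $y$ in $I$. For given $i$, there are $w$ such intervals if $i\le j$, and $\min\{w,p_i-p_{i-j}\}$ otherwise.

**Lemma 5.** *Let $u\notin a\oplus b$ have type $x$. There are numbers $\gamma_y\ge0$ with $\sum_y\gamma_y\le\delta$ such that, for every prefix $b'$ of $b$ and every type $y$,*

$$0\le\kappa_y(a\oplus u\oplus b')-\kappa_y(a\oplus b')\le\mathbb 1[x=y]+\gamma_y .$$

*Proof.* Let $n_y$ count the items of type $y$ among the last $w$ items of $a$ and the first $w$ items of $b$. Put $\gamma_y=n_y/(wH)$, so that $\sum_y\gamma_y\le2/H\le\delta$.

First insert an empty position after $a$. This changes only the terms of $d_y$ whose two positions lie on opposite sides of the cut at distance less than $w$. Each such term decreases by $1/(wH(i'-i))$. These pairs have $i'-i<n_y$, and at most $j$ of them have $i'-i=j$. So $\kappa_y$ increases by an amount in $[0,\gamma_y]$.

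Now put $u$ in the empty position. This adds one to $c_x(I)$ for exactly $w$ intervals. By Eq. (11), $\kappa_x$ increases by an amount in $[0,1]$, and the other effective counts do not change. ∎

The gains $1+\delta-\kappa_y(s)/N$ would already separate the best order from a random one, but they would reveal the types. We add a correction that makes typical values depend only on the length. Flattening a function near its symmetric points is the idea of the symmetry-gap method [17]. Here the correction must also be switched off once clusters appear.

Let $d(s)=\max_yd_y(s)$, and define

$$K_y(s)=\min\{c_y(s),\ \kappa_y(s)+\delta N\},\qquad \chi(s)=\operatorname{clip}_{[0,1]}\!\Big(2-\frac{4d(s)}{\delta N}\Big),$$

$$D_y(s)=\frac1m\sum_{z\ne y}\operatorname{clip}_{[-\eta N,\eta N]}\!\Big(c_y(s)-c_z(s)+\frac12\Big).$$

The objective is given by $f(\emptyset)=0$ and, for an item $v$ of type $y$,

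$$f(v\mid s)=1+6\delta-\frac{K_y(s)}N+\frac{\chi(s)D_y(s)}N-\frac{\delta|s|}{n_0}. \tag{12}$$

**Lemma 6.** *The function in Eq. (12) is subsequence monotone and subsequence submodular.*

*Proof.* Let $s^+$ arise from $s$ by inserting an item of type $x$, and let $\Delta$ denote the resulting change in a quantity. We use three facts.

- The change $\Delta K_y$ obeys the bounds of Lemma 5, since both terms of the minimum do.
- Lemma 5 gives $|\Delta d_y|\le1$ for every $y$, so $|\Delta\chi|\le4/(\delta N)$.
- The function $D_y$ depends only on the count vector $c$, satisfies $|D_y|\le\eta N$, and obeys

$$D_y(c+e_x)-D_y(c)=D_x(c+e_y)-D_x(c)\le\mathbb 1[x=y], \tag{13}$$

where $e_x$ is a unit vector. The inequality in Eq. (13) is immediate from the definition. For the equality, let $\xi$ be the even function on $\mathbb Z$ with $\xi(0)=0$ and $\xi(i+1)-\xi(i)=\operatorname{clip}_{[-\eta N,\eta N]}(i+\frac12)$. Then $D_y$ is the forward difference, in coordinate $y$, of $\frac1m\sum_{z<z'}\xi(c_z-c_{z'})$, and forward differences commute.

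For $v\notin s^+$ of type $y$, Eq. (12) gives

$$N\big(f(v\mid s^+)-f(v\mid s)\big)=-\Delta K_y+\chi(s)\,\Delta D_y+D_y(s^+)\,\Delta\chi-\frac\delta m. \tag{14}$$

The third term has absolute value at most $4\eta/\delta=\delta/m$.

*Submodularity.* The last two terms of Eq. (14) have a nonpositive sum. If $\chi(s)=0$, so do the first two. If $\chi(s)>0$, then $d(s)$ and $d(s^+)$ are at most $\delta N$, so $K_y=c_y$ on both sequences. Then $\Delta K_y=\mathbb 1[x=y]\ge\chi(s)\Delta D_y$ by Eq. (13). Thus an insertion never increases a marginal gain.

*Monotonicity.* Insert an item $u$ of type $x$ between $a$ and $b$. Its own gain satisfies

$$f(u\mid a)\ge1-\frac{c_x(a)}N+5\delta-\eta .$$

To bound the losses of the later items, apply Eq. (14) with $s=s^j=a\oplus(b_1,\dots,b_j)$ and $v=b_{j+1}$. Sum over $0\le j<|b|$ and divide by $N$.

The sequence $b$ has at most $N-c_x(a)$ items of type $x$ and at most $N$ of each other type. By Lemma 5, the first terms contribute at least $-(1-c_x(a)/N)-\delta$. The third and fourth terms together contribute at least $-2\delta$.

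By Eq. (13), the second terms contribute

$$\frac1N\sum_j\chi(s^j)\big(D_x(s^{j+1})-D_x(s^j)\big).$$

Summation by parts bounds the absolute value of this sum by $\eta\,(2+4n_0/(\delta N))=2\eta+\delta$. Altogether,

$$f(a\oplus u\oplus b)-f(a\oplus b)\ge\delta-3\eta\ge0.\qquad ∎$$

**Theorem 4.** *For every fixed $\epsilon>0$, achieving the ratio $1/2+\epsilon$ on subsequence monotone submodular functions requires $2^{\Omega(k)}$ evaluations. This holds for every $n\ge k$.*

*Proof.* Take $\delta=\min\{\epsilon/12,1/10\}$ and $N=\lfloor k/m\rfloor$. Use Eq. (12) with a uniformly random partition into types of equal size.

List the types one after another. Each type meets at most $N+w$ intervals, so Eq. (11) gives $\kappa_y\le(N+w)/H\le\delta N$ on every prefix. Every gain along this order is therefore at least $1+6\delta-2\delta-\eta-\delta\ge1$. Hence $\mathrm{OPT}\ge n_0$.

Call $s$ *typical* if $d(s)\le\delta N/4$ and every prefix has $|c_y-c_z|\le\eta N/2$ for all $y,z$. Appending items never decreases $d_y$, so prefixes of typical sequences are typical. On a typical sequence, $\chi=1$, $K_y=c_y$ and $D_y=c_y-|s|/m+(m-1)/(2m)$. Thus

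$$f(v\mid s)=1+6\delta+\frac{m-1}{2n_0}-(1+\delta)\frac{|s|}{n_0}.$$

These gains are positive and do not depend on the partition. They define a function $f_0$ of the length alone, with $f_0\le(1/2+6\delta)n_0$, and $f=f_0$ on typical sequences.

It remains to show that a fixed $s$ is typical with high probability. Suppose first that the types are independent and uniform. There are at most $n_0w$ pairs of positions at distance less than $w$, so $\mathbb E[d_y(s)]\le n_0w/m^2\le\delta N/8$. By Eq. (11), changing the type of one item changes $d_y$ by at most $1$. Apply McDiarmid's inequality to each $d_y$, and Hoeffding's inequality to each difference of counts in each prefix. A union bound shows that $s$ is atypical with probability $e^{-\Omega(n_0)}$.

All types have size $N$ with probability at least $(n_0+1)^{-m}$, since this is the most likely count vector. Conditioning on that event leaves the bound $e^{-\Omega(n_0)}$ intact. Lemma 1 now bounds the ratio by $1/2+\epsilon/2+(Q+1)e^{-\Omega(k)}$. ∎

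## 6 Theoretical Analysis on the Remaining Problem Classes

To complete the classification, we give constant guarantees for the classes not yet covered. The algorithms in this section are not the GSEMO. The first relies on a version of Lemma 4 for random orders.

Give each item $v$ an independent uniform time $\theta_v\in[0,1]$. For $S\subseteq V$, let $S_\theta$ list the items of $S$ with time less than $\theta$, in order of time. Put

$$\psi_v(S)=\mathbb E[f(v\mid S_{\theta_v})],\qquad \bar f(S)=\mathbb E[f(S_1)]=\sum_{v\in S}\psi_v(S).$$

The value $\psi_v(S)$ does not depend on whether $v\in S$. If $f$ is subsequence submodular, it is nonincreasing in $S$.

**Lemma 7.** *If $f$ is suffix monotone and subsequence submodular, then $\mathrm{OPT}\le\bar f(S)+\sum_{v\in o}\psi_v(S)$ for every $S\subseteq V$.*

*Proof.* Let $s=S_1$. Starting from $o$, treat the items of $s$ from last to first. Delete each item if it is present, and then prepend it. Eqs. (2) and (3) give

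$$\mathrm{OPT}\le f(s)+\sum_{v\in o\cap s}f(v\mid s_{>v})+\sum_{v\in o\setminus s}f(v\mid s).$$

For $v\in S$, the sequences $s_{>v}$ and $s_{<v}$ have the same distribution. For $v\notin S$, we have $\mathbb E[f(v\mid s)]\le\psi_v(S)$. Taking expectations proves the claim. ∎

**Theorem 5.** *There are randomized polynomial-time algorithms with the following ratios:*

- *(a) $1/2-\epsilon$ for suffix monotone and subsequence submodular functions, and for prefix monotone and strongly submodular functions;*
- *(b) $1/e$ for weakly monotone and strongly submodular functions;*
- *(c) $1/6$ for subsequence monotone and prefix submodular functions.*

*Proof.* (a) Reversing all sequences preserves strong submodularity and exchanges prefixes with suffixes, so it suffices to treat the first class. We combine Lemma 7 with no-regret learning, in the manner of smoothness arguments for games [14].

Add $k$ null items, so that we may assume $|o|=k$. Run the exponential weights algorithm for $R$ rounds, with one expert for each set of $k$ items. In each round, sample $S$ from the current distribution and draw fresh times. Give each expert $A$ the payoff $\sum_{v\in A}f(v\mid S_{\theta_v})$. Output the best sequence $S_1$ encountered.

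The weight of an expert is a product of item weights. So the current distribution is a product measure conditioned on having $k$ items, and it can be sampled by dynamic programming. Such a measure is negatively associated [3], meaning that increasing functions of disjoint sets of coordinates have nonpositive covariance. Hence, conditionally on earlier rounds, the expected weighted average payoff is

$$\sum_v\Pr[v\in S]\,\mathbb E[\psi_v(S)]\le\mathbb E\Big[\sum_{v\in S}\psi_v(S)\Big]=\mathbb E[\bar f(S)].$$

With $K$ experts and payoffs in an interval of length $\Lambda$, exponential weights has average regret at most $\Lambda\sqrt{\ln K/(2R)}$ on every payoff sequence [6, Theorem 2.2]. Here $K\le(n+k)^k$, and we may take $\Lambda=2k^2\max_vf(v)\le2k^2\,\mathrm{OPT}$. So polynomially many rounds make the average regret at most $\epsilon\,\mathrm{OPT}$.

By Lemma 7, the expert formed by the items of $o$ has expected payoff at least $\mathrm{OPT}-\mathbb E[\bar f(S)]$. Averaged over the rounds, this gives $2\,\mathbb E[\bar f(S)]\ge(1-\epsilon)\mathrm{OPT}$.

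(b) We adapt the random greedy algorithm of [4]. In each of $k$ steps, compute the best insertion position of every unused item. Take the at most $k$ items with the largest positive gains. Insert one of them, choosing each with probability $1/k$, and do nothing with the remaining probability. Let $s^i$ be the sequence after $i$ steps.

Eq. (3) and optimality imply $f(v\mid o_{<v})\ge0$ for all $v\in o$. Each item is absent from $s^i$ with probability at least $(1-1/k)^i$, so submodularity gives $\mathbb E[f(o\setminus s^i)]\ge(1-1/k)^i\,\mathrm{OPT}$.

By weak monotonicity, some interleaving of $o\setminus s^i$ and $s^i$ has value at least $f(o\setminus s^i)$. Since $f$ is submodular on its subsequences, the best insertion gains of the items of $o\setminus s^i$ sum to at least $f(o\setminus s^i)-f(s^i)$. Therefore

$$\mathbb E[f(s^{i+1})]\ge\Big(1-\frac1k\Big)\mathbb E[f(s^i)]+\frac1k\Big(1-\frac1k\Big)^i\mathrm{OPT}.$$

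Induction gives $\mathbb E[f(s^k)]\ge(1-1/k)^{k-1}\mathrm{OPT}\ge\mathrm{OPT}/e$.

(c) We use the sampling idea of [7]. Keep each item independently with probability $1/2$, obtaining a set $A$. Greedily append items of $A$, with fixed tie-breaking, until there are $k$ of them or $A$ is exhausted. Call the result $s(A)$.

Let $z$ be the reverse of $o\setminus A$. Let $z^v$ be its prefix formed by the items that follow $v$ in $o$. Delete the items of $o$ from last to first, and reinsert each one outside $A$ directly after those already reinserted, starting at the front. This shows that $\mathrm{OPT}\le f(z)+\sum_{v\in o}f(v\mid z^v)$. The event $v\notin A$ is independent of $z^v$, so the sum has expectation $2\,\mathbb E[f(z)]$. Thus $\mathrm{OPT}\le3\,\mathbb E[f(z)]$.

For $v\in A$, let $g_v(A)$ be its gain if the algorithm selects it, and $f(v\mid s(A))$ otherwise. The greedy rule and $|o|\le k$ give $\sum_{v\in o\cap A}g_v(A)\le f(s(A))$.

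For $v\notin A$, the runs on $A$ and $A\cup\{v\}$ agree until $v$ is selected, so $f(v\mid s(A))\le g_v(A\cup\{v\})$. These two sets are equally likely. Since $z$ is disjoint from $s(A)$, Eq. (6) now gives

$$\mathbb E[f(z)]\le\mathbb E[f(s(A))]+\mathbb E\sum_{v\in o\setminus A}f(v\mid s(A))\le2\,\mathbb E[f(s(A))].\qquad ∎$$

**Remark 1.** Suppose that $f$ extends to a suffix monotone and subsequence submodular function on sequences with repetition. Then the ratio $1-1/e-\epsilon$ is attainable without repeating any item. In part (a), multiply the payoff of $v$ by $e^{\theta_v}$, the weighting of [8], and let $\phi(\theta)=\mathbb E[f(S_\theta)]$. The items of $S$ receive $\int_0^1e^\theta\phi'(\theta)\,d\theta$ in expectation. Applying Eq. (2) to $S_\theta\oplus o$ in the extension shows that the items of $o$ receive at least $\int_0^1e^\theta(\mathrm{OPT}-\phi(\theta))\,d\theta$. The regret bound then gives $e\,\phi(1)\ge(e-1-\epsilon)\mathrm{OPT}$ on average. So the barrier in Theorem 4 comes from functions that have no such extension.

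Table 1 collects the results. The upper bound $1-1/e$ is inherited from set functions [11], and the two upper bounds $k^{-1+o(1)}$ come from [5]. All other bounds follow from Theorems 1 to 5 and the inclusions between the classes.

**Table 1.** Optimal ratios with polynomially many evaluations and no repetition. Columns give the kind of monotonicity. Constants are stated up to an arbitrarily small additive loss.

| | Subsequence | Prefix+suffix | Suffix | Prefix | Weak |
|---|---|---|---|---|---|
| Strongly submodular | $[\frac12,1-\frac1e]$ | $[\frac12,1-\frac1e]$ | $[\frac12,1-\frac1e]$ | $[\frac12,1-\frac1e]$ | $[\frac1e,1-\frac1e]$ |
| Subsequence submodular | $\frac12$ | $\frac12$ | $\frac12$ | $k^{-1+o(1)}$ | $k^{-1+o(1)}$ |
| Prefix submodular | $[\frac16,\frac12]$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1})$ | $\Theta(k^{-1})$ |

## 7 Conclusion

The classical guarantees for submodular functions over sequences depend on repetition. Without it, the two ratios $1-1/e$ fall to $1/2$ and $\Theta(1/\sqrt k)$, and the curvature bound $(1-e^{-\sigma})/\sigma$ falls to $1-\sigma$. These limits apply to every algorithm with polynomially many evaluations. The GSEMO reaches all of them without knowing which class its objective belongs to.

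Two questions remain open. The exact constants are unknown for the six entries of Table 1 that are given as intervals. We also do not know whether the GSEMO attains the guarantees of Theorem 5.
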